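\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ee}{\varepsilon}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\oL}{o_{L^1}(1)}
\newcommand{\sm}[1]{[\![#1]\!]}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\slq}{SLQ}

\begin{document}

\title{Stationary Delay of SLQ($d$) in Large Homogeneous Entanglement Switches with Few Qubits per Node}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An Entanglement Generation Switch (EGS) shares $m$ resources among the pairs of $N$ nodes that request entanglement. Under the $\slq(d)$ policy, a free resource samples $d$ request queues and serves the longest. Yau, Vasantam and Vardoyan computed the mean-field equilibrium of this policy when each node has $m$ communication qubits, and noted that mean-field analysis does not apply to nodes with fewer. We prove that the same equilibrium is asymptotically exact when each node has a fixed number $c$ of qubits, including $c=1$, provided that the switch samples among the pairs that have a free qubit at both ends. We assume homogeneous Poisson traffic on a complete or dense pseudorandom set of pairs, exponential service and back-off times, a back-off rate at least equal to the service rate, $m\to\infty$, and $\lim 2m/N<c$. For every $d$ and every load below one, the stationary queue size distribution converges to the equilibrium, any fixed number of queues become independent, and the relative error of the mean-field formula for the average response time tends to zero. This holds even when each pair is blocked most of the time. The condition on $c$ is sharp up to its boundary, since for $\lim 2m/N>c$ no policy is stable at loads near one.
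\end{abstract}

\section{Introduction}\label{sec:intro}

Quantum networks supply entanglement to applications such as key distribution and distributed computation. An Entanglement Generation Switch (EGS) \cite{GVW,GVV} does so without quantum memories. It lends one of its $m$ Bell state analyzers (BSAs) to a pair of nodes, and the two nodes emit photons toward it until an attempt succeeds. Throughout this time, each of them must commit a communication qubit to the request.

Yau, Vasantam and Vardoyan \cite{YVV} proposed to keep the request queues at the nodes, and to let each free BSA serve the longest of $d$ sampled queues. They found the mean-field equilibrium of this $\slq(d)$ policy and obtained from it a formula for the average response time. Their model gives every node $m$ communication qubits, so that no request ever waits for a qubit. Near-term nodes have far fewer, and often only one. This case is left open in \cite[Remark 1]{YVV}, where it is observed that the empirical process is no longer Markov and that the model with $m$ qubits should be read as a lower bound on the response time.

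The restriction is severe. With one qubit per node, the pairs in service must form a matching. A long queue draws service to its two nodes and thereby blocks all adjacent pairs, which in turn frees other nodes. The usual monotonicity arguments for $d$-choices systems are therefore unavailable. Blocking also does not become rare in large systems. If nodes are busy $90\%$ of the time, a given pair can be served only about $1\%$ of the time.

We show that this blocking has no effect on the limiting queue sizes. We consider homogeneous traffic on a complete or dense pseudorandom set of pairs, with $c$ qubits per node, $m\to\infty$, $\lim 2m/N<c$, and back-off at least as fast as service. The switch samples among the pairs whose nodes both have a free qubit. In this setting, for every $d$ and every load below one, our contributions are the following:
\begin{itemize}[noitemsep,topsep=0pt,leftmargin=*]
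\item We prove that the stationary queue size distribution converges to the equilibrium of \cite{YVV}, and that the response time formula of \cite{YVV} is asymptotically exact. In particular, one qubit per node performs as well as $m$ when $\lim m/N<1/2$;
\item We prove that any fixed number of queues are asymptotically independent, even if they compete for the same node;
\item We show that the number of busy qubits at a node converges to an explicit Erlang law, which gives the probability that a pair is blocked.
\end{itemize}

The main idea is to compare nodes with one another. Treat the availability of the other nodes as a given environment. The queues of a single node, together with its qubits, then obey approximate equations that are monotone and conserve jobs. All nodes see nearly the same environment, so they synchronize in $\ell^1$, whatever that environment does. Once the nodes are equally available, readiness carries no information about queue size, and the mean-field equations close. We turn this argument into a Lyapunov function for the finite system.

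Section~\ref{sec:background} gives background and reviews earlier work. Section~\ref{sec:analysis} defines the model, states the theorem and proves it. Section~\ref{sec:numerical} evaluates the limit in an example, and Section~\ref{sec:conclusion} concludes.

\section{Background and Related Work}\label{sec:background}

\subsection{The EGS with Limited Nodes}
A request in service holds three things at once: a BSA and one qubit at each of two nodes. An isolated EGS knows which qubits are held, because it made the assignments itself. It can therefore confine its queries to pairs that are able to start, without any additional messages. It learns queue sizes only by querying.

\subsection{The $\slq(d)$ Policy}
The policy is the service-side counterpart of joining the shortest of $d$ queues \cite{VDK,Mitz}. Alanyali and Dashouk \cite{AD} studied it for a single wireless transmitter that samples among the queues with a usable channel, and they proved convergence of the stationary distribution. We adopt their convention of sampling among the eligible queues. In their model, eligibility is redrawn before each decision, independently of the queues. In ours it is produced by earlier scheduling decisions, and its asymptotic independence from the queues is the main thing to be proved. Dieker and Suk \cite{DS} obtained limit theorems in which $d$ grows. The model with several servers and back-off is due to \cite{YVV}.

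\subsection{Related Work}
Gauthier, Vasantam and Vardoyan \cite{GVV} analyzed an EGS with limited communication qubits in which blocked requests are lost. Their numerical results indicate that a second qubit changes the blocking probability considerably. Erlang limits for large loss networks of this type are classical \cite{Whitt,ZK,GO}. These models have product-form distributions and no queues.

Among models with queues, Fayolle \textit{et al.} \cite{Fayolle} derived mean-field fixed-point equations for large bandwidth-sharing networks. Cecchi \textit{et al.} \cite{Cecchi} proved a mean-field limit for buffered random-access networks with finitely many classes, and convergence of stationary distributions when all classes interfere with each other. Their model also has slow queues and a fast activity process, but that process has a fixed finite state space, whereas ours has a dimension that grows with $N$. Jhunjhunwala and Maguluri \cite{JM} studied an input-queued switch in heavy traffic under a policy that samples $d$ complete matchings. None of these results determines the stationary queues of the system considered here.

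Several of our tools are standard. The link between monotonicity, conservation and $\ell^1$ contraction goes back to Crandall and Tartar \cite{CT}. The cut norm \cite{FK} has been used for mean-field limits on graphs, for example in \cite{OR}. Lemma~\ref{lem:corrector} is a Poisson-equation form of stochastic averaging; see \cite{Kurtz} for the general theory.

\section{Model and Mean-field Analysis}\label{sec:analysis}

\subsection{Model and Assumptions}
As in \cite{YVV}, we call the BSAs \emph{servers}, the requests \emph{jobs}, and the requesting pairs \emph{flows}. The $n$ flows are the edges of a simple graph $\mathcal F$ on $N$ nodes. Each flow $f=uv$ receives jobs according to an independent Poisson process of rate $\lambda$, and $Q_f$ is its number of waiting jobs. Service times are exponential with rate $\mu$.

Let $B_u$ be the number of jobs in service that involve node $u$, and let $A_u=\one{B_u<c}$. Flow $f=uv$ is \emph{ready} if $A_f:=A_uA_v=1$. In a \emph{sampling}, a server draws $d$ ready flows independently and uniformly, and picks a draw with the longest queue, breaking ties uniformly. If this queue is nonempty, its first job enters service. Otherwise, or if no flow is ready, the server idles for an exponential time of rate $\gamma$ and samples again. A server that completes a job releases the two qubits and samples at once. The queue sizes and the list of flows in service form a Markov chain.

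We write $\avg_u$, $\avg_{u,v}$ and $\avg_f$ for uniform averages over nodes, over all $N^2$ ordered pairs, and over flows. Put $p=2n/N^2$ and $G_{uv}=\one{uv\in\mathcal F}/p$, so that $\avg_{u,v}G_{uv}(\cdot)$ is an average over flows. Set $Q_{uv}=0$ when $uv\notin\mathcal F$. The cut norm of a matrix is
\[
\|\xi\|_\square=\max_{\psi,\psi'\in[-1,1]^N}\Big|\avg_{u,v}\psi_u\psi'_v\,\xi_{uv}\Big| .
\]
We let $N\to\infty$ under the following assumptions.
\begin{enumerate}[label=(A\arabic*),noitemsep,leftmargin=*]
\item The integers $c,d\ge1$, the load $\ee=n\lambda/(m\mu)\in(0,1)$ and the ratio $\theta=\gamma/\mu\ge1$ are fixed.
\item $m\to\infty$ and $2m/N\to\beta\in[0,c)$.
\item $\liminf p>0$, $\max_u|\avg_vG_{uv}-1|\to0$, and $\|G-1\|_\square\to0$.
\end{enumerate}
Assumption (A3) is what we mean by a dense pseudorandom set of flows. It holds for the complete graph, and almost surely when each pair is a flow independently with a fixed positive probability.

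\subsection{Equilibrium State and Main Result}
Let $X_k$ be the fraction of flows with at least $k$ waiting jobs. Define $g(x)=1-(1-x)^d$ and $\sigma^*=(\theta(1-\ee)+\ee)/\ee>1$. The equilibrium of \cite[Theorem 2]{YVV} is the sequence given by
\begin{equation}\label{eq:pi}
\pi_0=1,\qquad \sigma^*g(\pi_{k+1})=\pi_k\quad(k\ge0).
\end{equation}
Since $g(x)\ge x$, we have $\pi_{k+1}\le\pi_k/\sigma^*$. The ratio $r=m/n$, which is held fixed in \cite{YVV}, tends to zero under our assumptions. It enters \eqref{eq:pi} only through $\ee$.

The \emph{Erlang law with load $w\ge0$} gives $j\in\{0,\dots,c\}$ a mass proportional to $w^j/j!$. Let $\Phi(w)$ be its mass on $\{j<c\}$, which is a decreasing function of $w$. Its mean $\Psi(w)=w\Phi(w)$ increases from $0$ to $c$. Indeed, $\Psi'(0)=1$ and $w\Psi'(w)$ is the variance, so $\Psi'>0$. Define $b$, $w^*$ and $a^*$ by
\[
b=\beta\ee,\qquad \Psi(w^*)=b,\qquad a^*=\Phi(w^*).
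\]

\begin{thm}\label{thm:main}
Assume (A1)--(A3). For all large $N$ the chain has a unique stationary distribution, under which $\E\avg_fQ_f^2$ is bounded in $N$. In stationarity, as $N\to\infty$:
\begin{enumerate}[label=(\roman*),noitemsep]
\item $\sum_{k\ge1}\E|X_k-\pi_k|\to0$.
\item The average response time $\tau_N$ satisfies $\lambda(\tau_N-1/\mu)\to\sum_{k\ge1}\pi_k$. In particular,
\[
\tau_N\sim\frac1\lambda\sum_{k\ge1}\pi_k+\frac1\mu .
\]
\item For fixed $j$ and any distinct flows $f_1,\dots,f_j$, the queue sizes $Q_{f_1},\dots,Q_{f_j}$ converge jointly in distribution to independent variables with tail probabilities $(\pi_k)$.
\item For any distinct nodes $u,v$, the pair $(B_u,B_v)$ converges in distribution to two independent Erlang variables with load $w^*$. Thus a flow is ready with limiting probability $(a^*)^2$.
\end{enumerate}
\end{thm}

\begin{remark}
Under any stable policy, the mean number of busy servers is $\ee m$, and each of them holds two qubits. Hence $2\ee m\le cN$. If $\beta>c$, this fails for large $N$ at every load $\ee>c/\beta$. Apart from the boundary case $\beta=c$, any number of qubits that can support all loads therefore already gives the delay in (ii).
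\end{remark}

We prove the theorem by studying the chain on a fixed window $[0,T]$, started from an arbitrary state. Propositions~\ref{prop:sync}--\ref{prop:node} bound three deviations: that of the nodes from each other, that of the whole system from equilibrium, and that of a single node from equilibrium. Each is bounded by the decrease of a function of the queue sizes, plus an error that can be made small relative to $T$. We combine these functions in Section~\ref{subsec:proof}.

\subsection{Transition Rates and a Comparison Inequality}
Choose the time unit so that $\lambda=1$. Then $\mu=n/(m\ee)$ is at least a constant multiple of $N$. Fix $T\ge1$ and an integer truncation level $K\ge1$, and take $N$ large. We use the following conventions.
\begin{itemize}[noitemsep,leftmargin=*]
\item Constants $C$, and those implied by $O(\cdot)$, depend only on $c,d,\ee,\theta,\beta$ and $\liminf p$. They do not depend on $T$ or $K$. A constant $C_T$ may also depend on $T$.
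\item A term $o(1)$ tends to zero as $N\to\infty$ for fixed $T$ and $K$, uniformly in the initial state and in the nodes and flows concerned.
\item $\I[R]=\E\int_0^TR(t)\,dt$, and $R=\oL$ means $\I[|R|]=o(1)$.
\item $\D F=\E[F(Q(0))-F(Q(T))]$ is the expected decrease of $F$. It may be negative.
\item $\TV$ is total variation on $[0,T]$, and $\|\cdot\|$ is the $\ell^1$ norm.
\end{itemize}

Let $Y$ be the fraction of busy servers. Samplings occur at total rate $n\sigma$, where $\sigma=(\theta(1-Y)+Y)/\ee$. Let $s=\avg_fA_f$. At most $2m/c$ nodes have no free qubit, so in every state
\[
s\ge\big(1-2m/(cN)\big)^2-\|G-1\|_\square\ge(1-\beta/c)^2/2 .
\]
Let $Z_k$ be the fraction of the \emph{ready} flows that have at least $k$ waiting jobs. Set $\nu_0=0$ and, for $k\ge1$,
\begin{equation}\label{eq:nu}
\nu_k=\frac\sigma s\int_0^1g'\big(Z_{k+1}+y(Z_k-Z_{k+1})\big)\,dy
=\frac{d\sigma}{s^d}\avg_{f_2,\dots,f_d}A_{f_2}\cdots A_{f_d}\,\chi(k,Q_{f_2},\dots,Q_{f_d}).
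\end{equation}
Here $\chi\in[0,1]$ is the probability that the first of $d$ draws with the listed queue sizes is served; it vanishes for $k=0$. The two expressions agree because ties can be broken by independent uniform marks $y$. Since $g$ is concave, $0=\nu_0\le\nu_1\le\dots\le C$. Write $\Delta\nu_k=\nu_k-\nu_{k-1}$, and define the load offered to node $u$ by
\[
W_u=b\avg_vG_{uv}A_v\,\nu_{Q_{uv}} .
\]
Let $\nu^*_0=0$, and let $\nu_k^*$ be the first expression in \eqref{eq:nu} with $(\sigma,s,Z)$ replaced by $(\sigma^*,(a^*)^2,\pi)$. Put $\delta^*_k=(a^*)^2\nu_k^*$. By \eqref{eq:pi},
\begin{equation}\label{eq:balance}
\delta_k^*(\pi_k-\pi_{k+1})=\pi_{k-1}-\pi_k\quad(k\ge1),\qquad \delta_k^*\uparrow d\sigma^*>1 .
\end{equation}

\begin{lem}\label{lem:rates}
Flow $uv$ starts jobs at rate $A_uA_v\nu_{Q_{uv}}+o(1)$. The variable $B_u$ increases at rate $\mu(A_uW_u+o(1))$ and decreases at rate $\mu(B_u+o(1))$. For $u\ne v$, the expected number of transitions in $[0,T]$ that change both $B_u$ and $B_v$ is $o(\mu)$.
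\end{lem}
\begin{proof}
If every sampling saw the current set of ready flows, the start rate would be exactly $A_uA_v\nu_{Q_{uv}}$. A completion first makes at most $2N$ further flows ready, which changes $s$ and each $Z_k$ by $O(1/N)$. It can change the readiness of $uv$ itself only if the completed job involves $u$ or $v$. There are at most $2c$ such jobs, and each contributes $O(\mu/n)=O(1/m)$ to the start rate. This proves the first claim.

The second follows by summing over $v$, since $Np/\mu=2m\ee/N\to b$ and since transitions that both end and start a job at $u$ have rate $O(\mu/N)$. For the third, transitions that end a job at one of $u,v$ and start a job at the other also have rate $O(\mu/N)$. The remaining transitions that change both variables start or end a job of flow $uv$, and their expected number is $O(T)$.
\end{proof}

In particular, the number $J_f$ of jumps of $Q_f$ in $[0,T]$ is stochastically dominated by a Poisson variable with mean $CT$. Each transition changes at most one queue.

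The next lemma is the $\ell^1$ contraction for tails of birth--death chains, with an allowance for approximate signs.

\begin{lem}\label{lem:kato}
Let $(\alpha_k)_{k\ge0}$ and $(\delta_k)_{k\ge0}$ be bounded and nonnegative, with $\delta_0=0$. Let $z$ and $e$ be summable, with $z_0=0$, and put
$D_k=\alpha_{k-1}(z_{k-1}-z_k)-\delta_k(z_k-z_{k+1})+e_k$ for $k\ge1$. For any $\varsigma_k\in[-1,1]$,
\[
\sum_{k\ge1}\varsigma_kD_k\le-\sum_{k\ge1}(\alpha_{k-1}-\alpha_k+\delta_k-\delta_{k-1})|z_k|+\|e\|+\sum_{k\ge1}(\alpha_{k-1}+\delta_k)(|z_k|-\varsigma_kz_k).
\]
\end{lem}
\begin{proof}
Sum the inequalities $\varsigma_kD_k\le\alpha_{k-1}|z_{k-1}|+\delta_k|z_{k+1}|+|e_k|-(\alpha_{k-1}+\delta_k)\varsigma_kz_k$.
\end{proof}

When $D=\dot z$ and $\varsigma_k=\operatorname{sign}z_k$, the left side equals $\frac{d}{dt}\|z\|$ almost everywhere and the last sum vanishes. We first apply this to the qubits. For a tail vector $1=P_0\ge P_1\ge\dots\ge P_c\ge P_{c+1}=0$, let
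\[
\mathcal E_w(P)_j=w(P_{j-1}-P_j)-j(P_j-P_{j+1}),\qquad 1\le j\le c .
\]
The tail vector of the Erlang law with load $w$ is a zero of $\mathcal E_w$. Suppose that $\dot P=\mu(\mathcal E_w(P)+e)$ and $\dot P'=\mu\mathcal E_{w'}(P')$, where the loads may depend on time. Put $a=1-P_c$ and $a'=1-P'_c$. Lemma~\ref{lem:kato} with $\alpha_j=w'\one{j<c}$ and $\delta_j=\min(j,c)$ gives
\begin{equation}\label{eq:erlang}
\frac1\mu\frac d{dt}\|P-P'\|\le-\|P-P'\|-w'|a-a'|+a|w-w'|+\|e\| .
\end{equation}

\subsection{Averaging of the Qubit States}
Along each sample path, define $P^u$, $a_u$ and $\eta_u$ by
\[
\dot P^u=\mu\,\mathcal E_{W_u}(P^u),\qquad P^u_j(0)=\one{B_u(0)\ge j},\qquad a_u=1-P^u_c,\qquad\eta_u=A_u-a_u .
\]
The loads $W_u$ are random and may vary as fast as the qubits do, so we cannot assume that the qubits are in local equilibrium. We show instead that no single signal is correlated with many of the $\eta_u$. For an array of processes $\zeta=(\zeta_u)$, let
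\[
\|\zeta\|_T=\sup_{|\psi|\le1}\avg_u\Big|\int_0^T\zeta_u\psi\,dt\Big|
=\max_{\varsigma\in\{\pm1\}^N}\int_0^T\Big|\avg_u\varsigma_u\zeta_u\Big|\,dt .
\]
The supremum is taken pathwise over measurable functions $\psi$. Call $\zeta$ \emph{negligible} if it is bounded uniformly in $N$ and $\E\|\zeta\|_T=o(1)$. In that case $\avg_u\zeta_u=\oL$. Multiplication by a bounded process that does not depend on $u$ preserves negligibility.

Suppose that $|H_u|\le1$ and $|\psi|\le1$. Freezing $H_u$ on each of $l$ equal subintervals gives the pathwise bound
\begin{equation}\label{eq:freeze}
\avg_u\Big|\int_0^T\zeta_uH_u\psi\,dt\Big|\le l\,\|\zeta\|_T+\frac Tl\,\sup|\zeta|\,\avg_u\TV(H_u).
\end{equation}
Call $H$ \emph{slow} if $|H_u|\le C$ and $\E\TV(H_u)\le C_T$ for all $u$. Bounded functions of a fixed number of queue sizes are slow. Letting $N\to\infty$ and then $l\to\infty$ in \eqref{eq:freeze} shows that multiplication by a slow array preserves negligibility, uniformly in that array.

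By the second formula in \eqref{eq:nu}, for each $v$ the array $(G_{uv}\nu_{Q_{uv}})_u$ is an average of slow arrays, each multiplied by a bounded process that does not depend on $u$. The same is true of $(W_u)_u$. Hence
\begin{equation}\label{eq:mult}
\text{negligibility is preserved under multiplication by slow arrays, by $(G_{uv}\nu_{Q_{uv}})_u$, and by $(W_u)_u$,}
\end{equation}
uniformly in $v$.

\begin{lem}\label{lem:fast}
The array $\eta$ is negligible.
\end{lem}
\begin{proof}
Let $\boldsymbol\eta^u_j=\one{B_u\ge j}-P^u_j$ for $1\le j\le c$, so that $\eta_u=-\boldsymbol\eta^u_c$. By Lemma~\ref{lem:rates},
\[
d\boldsymbol\eta^u=\mu\big(\Lambda_{W_u}\boldsymbol\eta^u+o(1)\big)\,dt+dM^u,\qquad\boldsymbol\eta^u(0)=0,
\]
where $M^u$ is a martingale and the matrix $\Lambda_w$ is the linear part of $\mathcal E_w$. This matrix is affine in $w$, has nonnegative off-diagonal entries, and has column sums at most $-1$. Choose a constant $R\ge c+\sup W_u$. Then $\Pi_u=\mathrm{Id}+\Lambda_{W_u}/R$ is nonnegative and has $\ell^1$ operator norm at most $1-1/R$. Variation of constants gives
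\[
\boldsymbol\eta^u=\mathcal K(\Pi_u\boldsymbol\eta^u)+\zeta^u+o(1),\qquad
\mathcal Kh(t)=\int_0^tR\mu e^{-R\mu(t-t')}h(t')\,dt',\qquad
\zeta^u(t)=\int_0^te^{-R\mu(t-t')}\,dM^u(t').
\]
This identity shows that $\zeta$ is bounded. Iterating it $l$ times yields
\[
\boldsymbol\eta^u=\sum_{i<l}(\mathcal K\Pi_u)^i\zeta^u+O\big((1-1/R)^l\big)+o(1).
\]
Multiplication by $\Pi_u$ preserves negligibility by \eqref{eq:mult}. So does $\mathcal K$, since its adjoint maps $\{|\psi|\le1\}$ into itself. As $l$ is arbitrary, it suffices to show that each coordinate of $\zeta$ is negligible.

Fix a coordinate and omit it from the notation. For $u\ne v$, integration by parts gives
\[
2R\mu\int_0^T\zeta^u\zeta^v\,dt=-\zeta^u(T)\zeta^v(T)+\int_0^T\zeta^u_-\,dM^v+\int_0^T\zeta^v_-\,dM^u+[M^u,M^v]_T .
\]
The stochastic integrals have $L^2$ norm $O(\sqrt{\mu T})$, and $\E|[M^u,M^v]_T|=o(\mu)$ by Lemma~\ref{lem:rates}. Thus $\E|\int_0^T\zeta^u\zeta^v\,dt|=o(1)$. By Cauchy--Schwarz, $\|\zeta\|_T^2\le T\avg_{u,v}|\int_0^T\zeta^u\zeta^v\,dt|$, and the claim follows.
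\end{proof}

We next replace the queues of node $u$ by distributions that are driven by $a_u$. For each flow, taken in both orders $(u,v)$, let $x^{uv}$ solve
\begin{equation}\label{eq:xuv}
\dot x_k^{uv}=x^{uv}_{k-1}-x^{uv}_k-a_uA_v\nu_k\,(x^{uv}_k-x^{uv}_{k+1}),\qquad x^{uv}_0=1,\qquad x^{uv}_k(0)=\one{Q_{uv}(0)\ge k}.
\end{equation}
Along each sample path, these are the tails of a birth--death chain with bounded rates. Its mean is $\|x^{uv}\|=\sum_{k\ge1}x^{uv}_k$. Put $\widetilde W_u=b\avg_vG_{uv}A_v\sum_{k\ge1}\Delta\nu_k\,x_k^{uv}$.

\begin{lem}\label{lem:slow}
We have $\avg_u|W_u-\widetilde W_u|=\oL$ and
\[
\E\avg_{u,v}G_{uv}\big|Q_{uv}(T)-\|x^{uv}(T)\|\big|\le C\sqrt T+o(1).
\]
\end{lem}
\begin{proof}
Let $\xi^{uv}_k=G_{uv}(\one{Q_{uv}\ge k}-x_k^{uv})$. By Lemma~\ref{lem:rates},
\[
\xi_k^{uv}(t)=\int_0^t\big[\xi^{uv}_{k-1}-\xi^{uv}_k-a_uA_v\nu_k(\xi^{uv}_k-\xi^{uv}_{k+1})\big]\,dt'+M_k^{uv}(t)-F_k^{uv}(t)+o(1),
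\]
where $M_k^{uv}$ is the martingale part of $G_{uv}\one{Q_{uv}\ge k}$ and
$F_k^{uv}(t)=G_{uv}\int_0^t\eta_uA_v\nu_k\one{Q_{uv}=k}\,dt'$.
Applying \eqref{eq:freeze} for each $v$ gives
\[
\sup_{k,\,t\le T}\avg_{u,v}|F_k^{uv}(t)|\le Cl\,\|\eta\|_T+\frac{CT}l\avg_fJ_f .
\]
Since $l$ is arbitrary, the left side has expectation $o(1)$ by Lemma~\ref{lem:fast}.

A martingale started at zero, with jumps at most $h$ and predictable quadratic variation at most $h'$, reaches $y$ in absolute value with probability at most $2\exp(-y^2/(2(h'+hy)))$ \cite{vdG}. For fixed $k$ and sign vectors $\psi,\psi'$, this applies to $\avg_{u,v}\psi_u\psi'_vM_k^{uv}$ with $h=1/n$ and $h'=CT/n$. There are $4^N$ pairs of sign vectors. Outside the event $\{\max_fJ_f\ge N\}$, which has probability $o(1)$, the matrix $M_k$ vanishes unless $k$ is within $N$ of some $Q_f(0)$. This leaves at most $n(2N+1)$ values of $k$. Since $n$ is of order $N^2$, a union bound shows that $\sup_{k,\,t\le T}\|M_k(t)\|_\square\to0$ in probability, uniformly in the initial state.

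Multiplying the entries of a matrix by $a_uA_v$ does not increase its cut norm. Gronwall's inequality and the boundedness of $\xi$ therefore give $\E\sup_{k,\,t\le T}\|\xi_k(t)\|_\square=o(1)$. The first claim follows, because $W_u-\widetilde W_u=b\sum_k\Delta\nu_k\avg_vA_v\xi_k^{uv}$ and $\sum_k\Delta\nu_k\le C$.

For the second claim, let $\varphi(z)=\sqrt{z^2+T}$, so that $|\varphi'|\le1$ and $0\le\varphi''\le T^{-1/2}$. Fix $(u,v)$, and write $Q=Q_{uv}$ and $y_k=x^{uv}_k-x^{uv}_{k+1}$. The process $S=\sum_{k\ge0}y_k\varphi(Q-k)$ starts at $\sqrt T$ and dominates $|Q-\|x^{uv}\||$. The two arrival terms in its drift cancel to first order, so the drift equals
\[
-a_uA_v\sum_ky_k\,\varphi'(Q-k)(\nu_Q-\nu_k)-\eta_uA_v\nu_QH_{uv}+O(T^{-1/2})+o(1),
\qquad H_{uv}=\sum_ky_k\,\varphi'(Q-k).
\]
The first term is nonpositive because $\nu$ is nondecreasing. Also $|H_{uv}|\le1$ and $\TV(H_{uv})\le2J_{uv}+CT$. By \eqref{eq:mult}, the second term is $\oL$ after averaging with weights $G_{uv}$. Integrating over $[0,T]$ proves the claim.
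\end{proof}

\subsection{Synchronization of the Nodes}
Let $\bar P=\avg_uP^u$, $\bar a=\avg_ua_u$ and $q=\avg_fQ_f$. Define
\[
\Xi=\avg_u\|P^u-\bar P\|,\qquad V(Q)=\avg_v\,\min_{y\in\mathbb R}\,\avg_uG_{uv}|Q_{uv}-y| .
\]
Thus $\Xi$ measures how much the nodes differ, and $V$ is the mean distance of a queue from the median queue at its endpoint. Note that $0\le V\le q$ and $|V(Q)-V(Q')|\le\avg_f|Q_f-Q'_f|$.

\begin{prop}\label{prop:sync}
$\I[\Xi]\le2b\,\D V+C\sqrt T+o(1)$.
\end{prop}
\begin{proof}
We compare every node with one fictitious node, which has a queue toward each $v$ and does not influence the system. Let $\hat q_v$ be a nonnegative integer that attains the minimum in $V(Q(0))$. Along each sample path, define tail vectors $x^v$ and $P$ by
\begin{gather*}
\dot x_k^v=x^v_{k-1}-x^v_k-aA_v\nu_k(x^v_k-x^v_{k+1}),\qquad \dot P=\mu\,\mathcal E_W(P),\\
a=1-P_c,\qquad W=b\avg_vA_v\sum_{k\ge1}\Delta\nu_k\,x_k^v,
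\end{gather*}
with $x_k^v(0)=\one{\hat q_v\ge k}$ and $P_1(0)=\dots=P_c(0)=0$. These equations are locally Lipschitz in $\ell^1$ and preserve tail vectors, on which all rates are bounded. They therefore have a unique solution on $[0,T]$. Put
\[
\widehat W_u=b\avg_vG_{uv}A_v\sum_{k\ge1}\Delta\nu_k\,x^v_k .
\]
Then $\avg_u|\widehat W_u-W|\le C\|G-1\|_\square=o(1)$.

Apply Lemma~\ref{lem:kato} to $z=x^{uv}-x^v$, with $\alpha_k=1$, $\delta_k=a_uA_v\nu_k$ and $e_k=(a-a_u)A_v\nu_k(x_k^v-x^v_{k+1})$. Summation by parts gives $\|e\|=|a_u-a|A_v\sum_k\Delta\nu_kx^v_k$. Averaging over $v$, we obtain
\[
\frac d{dt}\,b\avg_vG_{uv}\|x^{uv}-x^v\|\le-a_u|\widetilde W_u-\widehat W_u|+\widehat W_u|a_u-a| .
\]
On the other hand, \eqref{eq:erlang} gives
\[
\frac1\mu\frac d{dt}\|P^u-P\|\le-\|P^u-P\|-W|a_u-a|+a_u|W_u-W| .
\]
The positive term of each inequality is cancelled, up to small errors, by a negative term of the other. Hence $\Delta_u=b\avg_vG_{uv}\|x^{uv}-x^v\|+\|P^u-P\|/\mu$ satisfies
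\begin{equation}\label{eq:twin}
\dot\Delta_u\le-\|P^u-P\|+|W_u-\widetilde W_u|+2|\widehat W_u-W| .
\end{equation}
By Lemma~\ref{lem:slow}, the last two terms average to $\oL$. At time zero, $\avg_u\Delta_u=bV(Q(0))+o(1)$. At time $T$, take $y=\|x^v(T)\|$ in the definition of $V$. The triangle inequality and Lemma~\ref{lem:slow} give
\[
b\,\E V(Q(T))\le\E\avg_u\Delta_u(T)+C\sqrt T+o(1).
\]
Now integrate \eqref{eq:twin}, average over $u$, and use $\Xi\le2\avg_u\|P^u-P\|$.
\end{proof}

\subsection{Convergence to the Equilibrium State}
We measure the distance of the whole system from equilibrium by
\[
\Theta=\sup_k|X_k-\pi_k|+\sup_k|\nu_k-\nu_k^*|+\avg_u|a_u-a^*| .
\]
To take drifts of absolute values, we use $\sm z=(z^2+m^{-1/2})^{1/2}$. Its derivative $\varsigma(z)$ satisfies
\[
|\varsigma|\le1,\qquad 0\le|z|-\varsigma(z)z\le m^{-1/4},\qquad|\varsigma'|\le m^{1/4}.
\]

\begin{prop}\label{prop:global}
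There are $\kappa_1,\kappa_2\in[0,CK^2]$, independent of $N$ and $T$, such that $U=\kappa_1q+\kappa_2V$ satisfies
\[
\I[\Theta]\le\D U+CK\pi_KT+CK^2\sqrt T+o(1).
\]
\end{prop}
\begin{proof}
\emph{Step 1: the equations close.} Write $A_uA_v-a_ua_v=\eta_uA_v+a_u\eta_v$. By Lemma~\ref{lem:fast} and \eqref{eq:mult}, for each $k\ge0$,
\[
sZ_k=\avg_{u,v}G_{uv}a_ua_v\one{Q_{uv}\ge k}+\oL=\bar a^2X_k+O(\Xi)+\oL .
\]
Using this also for $k=0$, and recalling that $s$ is bounded below, we get
\begin{equation}\label{eq:closure}
s=\bar a^2+O(\Xi)+\oL,\qquad Z_k=X_k+O(\Xi)+\oL .
\end{equation}
Since $s\nu_k(Z_k-Z_{k+1})=\sigma(g(Z_k)-g(Z_{k+1}))$ for $k\ge1$, the drifts of $X_k$, of $S=\sum_{j>K}X_j$ and of $rY$ are, respectively,
\begin{equation}\label{eq:mfe}
X_{k-1}-X_k-\sigma\big(g(X_k)-g(X_{k+1})\big),\qquad X_K-\sigma g(X_{K+1}),\qquad\sigma g(X_1)-Y/\ee,
\end{equation}
each up to $O(\Xi)+\oL$. These are the mean-field equations of \cite{YVV}.

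\emph{Step 2: queues and servers.} Let $z_k=X_k-\pi_k$ and $\Gamma_k=\sigma^*(g(X_k)-g(\pi_k))$. These have the same sign, and concavity of $g$ gives
\begin{equation}\label{eq:secant}
\sigma^*(1-\pi_k)^{d-1}|z_k|\le|\Gamma_k|\le d\sigma^*|z_k|\qquad(k\ge1).
\end{equation}
By \eqref{eq:pi}, the three expressions in \eqref{eq:mfe} equal
\begin{gather*}
z_{k-1}-z_k-\Gamma_k+\Gamma_{k+1}-(\sigma-\sigma^*)\big(g(X_k)-g(X_{k+1})\big),\\
z_K-\Gamma_{K+1}-(\sigma-\sigma^*)g(X_{K+1}),\qquad
\Gamma_1+(\sigma-\sigma^*)g(X_1)-(Y-\ee)/\ee .
\end{gather*}
For $1\le k\le K$, put $L_k=\sum_{j=k}^K\sm{z_j}+S$, so that $|L_k-q|\le CK$. The second-order terms in the drifts of $\sm{z_j}$ and $r\sm{Y-\ee}$ are $O(m^{1/4}/n)$ and $O(m^{-3/4})$. Moreover, $\Gamma_{K+1}\ge-\pi_K$, so $-\Gamma_{K+1}\le-|\Gamma_{K+1}|+2\pi_K$. Telescoping gives
\begin{equation}\label{eq:Lk}
\operatorname{drift}(L_k)\le|z_{k-1}|-|\Gamma_k|+|\sigma-\sigma^*|\,g(X_k)+2\pi_K+CK\Xi+\oL .
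\end{equation}
Since $\sigma-\sigma^*=-(\theta-1)(Y-\ee)/\ee$ and $\theta\ge1$, we also have
\begin{equation}\label{eq:LY}
\operatorname{drift}\big(r\sm{Y-\ee}\big)\le|\Gamma_1|-|\sigma-\sigma^*|\,g(X_1)-|Y-\ee|/\ee+C\Xi+\oL .
\end{equation}
Let $\mathcal B=\D q+2\pi_KT+C_1K(1+\I[\Xi])$, where $C_1$ is a large enough constant. For large $N$, the term $C_1K$ absorbs both the boundary terms and the $o(1)$ terms below. Add \eqref{eq:LY} to \eqref{eq:Lk} with $k=1$ and integrate. As $z_0=0$, this gives $\I[|Y-\ee|]\le\ee\mathcal B$. Hence $\mathcal B\ge0$ and $\I[|\sigma-\sigma^*|]\le(\theta-1)\mathcal B$. Integrating \eqref{eq:Lk} and using \eqref{eq:secant} now yields
\[
\sigma^*(1-\pi_k)^{d-1}\,\I[|z_k|]\le\I[|z_{k-1}|]+\theta\mathcal B .
\]
The coefficients on the left are positive and tend to $\sigma^*>1$. Therefore $\I[|z_k|]\le C\mathcal B$ for all $k\le K$.

\emph{Step 3: nodes.} Let $\bar W=\avg_uW_u$, and let $P^*$ be the tail vector of the Erlang law with load $w^*$. We have $\frac d{dt}\bar P=\mu(\mathcal E_{\bar W}(\bar P)+O(\Xi))$. Since $a^*w^*=b$, we also have $\bar a|\bar W-w^*|\le|\bar a\bar W-b|+w^*|\bar a-a^*|$. Thus \eqref{eq:erlang} gives
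\[
\frac1\mu\frac d{dt}\|\bar P-P^*\|\le-\|\bar P-P^*\|+|\bar a\bar W-b|+C\Xi .
\]
By \eqref{eq:mult}, $\bar a\bar W=\avg_uA_uW_u+O(\Xi)+\oL$. Here $\avg_uA_uW_u=b\sigma g(Z_1)$, while $\sigma^*g(\pi_1)=1$. Steps 1 and 2 therefore give $\I[|\bar a-a^*|]\le C\mathcal B+C\I[\Xi]+o(1)$.

\emph{Step 4: collecting the bounds.} Every nonnegative nonincreasing sequence $y$ satisfies
\[
\sup_k|y_k-\pi_k|\le\sum_{k\le K}|y_k-\pi_k|+\pi_K .
\]
We apply this to $X$ and to $Z$. By \eqref{eq:nu},
\[
\sup_k|\nu_k-\nu_k^*|\le C\Big(|\sigma-\sigma^*|+|s-(a^*)^2|+\sup_k|Z_k-\pi_k|\Big).
\]
Together with \eqref{eq:closure}, these bounds give $\I[\Theta]\le CK\mathcal B+CK\I[\Xi]+C\pi_KT+o(1)$. Substitute the definition of $\mathcal B$ and then apply Proposition~\ref{prop:sync}.
\end{proof}

\subsection{Individual Nodes and Flows}
The estimates so far are averages over nodes. They would allow a few nodes to accumulate very long queues, which could dominate the average response time. To exclude this, we need estimates for every node.

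\begin{lem}\label{lem:corrector}
Let $\mathcal U$ be a set of one or two nodes, and let $B=(B_u)_{u\in\mathcal U}$. For $F:\{0,\dots,c\}^{\mathcal U}\to[0,1]$, let $\bar F(w)$ be the mean of $F$ under independent Erlang laws with loads $w=(w_u)_{u\in\mathcal U}$. Let $h$ and $w_u\ge0$ be functions of the state that are bounded by $C$ and have expected total variation at most $C_TN^{1/4}$. Then
\[
\big|\I\big[h\,(F(B)-\bar F(w))\big]\big|\le C\sum_{u\in\mathcal U}\I[|W_u-w_u|]+o(1).
\]
\end{lem}
\begin{proof}
Let $\mathcal G_w$ generate independent chains on $\{0,\dots,c\}$ that step up from $j<c$ at rate $w_u$ and down from $j$ at rate $j$. The state $0$ is reachable from every state, for every $w$. Hence the equation $\mathcal G_w\Upsilon_w=F-\bar F(w)$ has a unique solution with $\Upsilon_w(0)=0$. By Cramer's rule, it is bounded and Lipschitz in $w$ on compact sets.

Consider the process $h\Upsilon_w(B)/\mu$, which is $O(1/\mu)$. Split each of its jumps into the change of $B$ and the change of $(h,w)$. Changes of the second kind contribute at most $C_TN^{1/4}/\mu=o(1)$ in expectation. By Lemma~\ref{lem:rates}, changes of the first kind contribute
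\[
\I\big[h\,\mathcal G_w\Upsilon_w(B)\big]+O\Big(\sum_{u\in\mathcal U}\I[|W_u-w_u|]\Big)+o(1),
\]
where the last term includes the simultaneous jumps of two nodes. The lemma follows.
\end{proof}

Let $q_u=\avg_vG_{uv}Q_{uv}$.

\begin{prop}\label{prop:node}
There is a constant $\kappa_3\in[0,C]$ such that, for every node $u$,
\[
\I[|W_u-w^*|]\le\kappa_3\,\D q_u+C\,\I[\Theta]+C\pi_KT+C+o(1).
\]
\end{prop}
\begin{proof}
Let $X_k^u=\avg_vG_{uv}\one{Q_{uv}\ge k}$, so that $X^u_0=1+o(1)$. Put $z_0=0$ and $z_k=X_k^u-\pi_k$ for $k\ge1$. Define
\[
w_u=ba^*\avg_vG_{uv}\nu^*_{Q_{uv}}=ba^*\sum_{k\ge1}\Delta\nu^*_kX_k^u .
\]
By \eqref{eq:balance}, $\sum_k\Delta\nu_k^*\pi_k=(a^*)^{-2}$, so $w_u-w^*=ba^*\sum_k\Delta\nu^*_kz_k$. In the definition of $W_u$, replace $\nu$ by $\nu^*$, then $A_v$ by $a_v$, and then $a_v$ by $a^*$. The middle replacement costs $\oL$, by Lemma~\ref{lem:fast} and \eqref{eq:mult} with $v$ as the index of the array. The other two cost $O(\Theta)$, since $G$ is bounded. Hence
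\begin{equation}\label{eq:Ww}
|W_u-w_u|\le C\Theta+\oL .
\end{equation}

Let $L=\sum_{k=1}^K\sm{z_k}+\sum_{k>K}X_k^u$, so that $|L-q_u|\le C+o(1)$. Put $\varsigma_k=\varsigma(z_k)$ for $k\le K$ and $\varsigma_k=1$ for $k>K$. The second-order terms in the drift of $L$ are $O(m^{1/4}/N)$. Make the same three replacements in the departure terms, separately for each level $k\le K$ and for all levels above $K$ together. This gives
\[
\operatorname{drift}(L)=\sum_{k\ge1}\varsigma_k(X^u_{k-1}-X^u_k)-A_uh+O(\Theta)+\oL,\qquad
h=a^*\sum_{k\ge1}\varsigma_k\nu_k^*(X^u_k-X^u_{k+1}).
\]
The queues at $u$ make $O(NT)$ jumps in expectation. Each jump changes $h$ by $O(m^{1/4}/N)$ and $w_u$ by $O(1/N)$. By Lemma~\ref{lem:corrector} and \eqref{eq:Ww}, we may therefore replace $A_u$ by $\Phi(w_u)$ under $\I$, at a cost of $C\I[\Theta]+o(1)$. Using \eqref{eq:balance}, we obtain
\[
-\D L\le\I\Big[\sum_{k\ge1}\varsigma_kD_k\Big]+C\,\I[\Theta]+o(1),
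\]
where $D_k$ is as in Lemma~\ref{lem:kato} with
\[
\alpha_k=1,\qquad\delta_k=\Phi(w_u)\,a^*\nu_k^*,\qquad e_k=\frac{a^*-\Phi(w_u)}{a^*}(\pi_{k-1}-\pi_k).
\]
For $k>K$ we have $|z_k|-z_k\le2\pi_k$, so the last sum in Lemma~\ref{lem:kato} is at most $C\pi_K+o(1)$. Since $b/a^*=w^*$, that lemma gives
\[
b\sum_{k\ge1}\varsigma_kD_k\le-\Phi(w_u)|w_u-w^*|+w^*|\Phi(w_u)-a^*|+C\pi_K+o(1).
\]
As $\Phi$ decreases and $\Psi$ increases, the first two terms on the right sum to $-|\Psi(w_u)-\Psi(w^*)|$. This is at most $-|w_u-w^*|/C$, because $\Psi'>0$ and $w_u$ is bounded. Integrating and using \eqref{eq:Ww} once more proves the proposition.
\end{proof}

For a flow $f=uv$, put $R_f=\Theta+|W_u-w^*|+|W_v-w^*|$. Propositions~\ref{prop:global} and~\ref{prop:node} give, for large $N$,
\begin{equation}\label{eq:Rf}
\I[R_f]\le\D U_f+C\omega T,\qquad\omega=K\pi_K+K^2T^{-1/2},
\end{equation}
where $U_f$ is a linear combination of $q_u$, $q_v$, $q$ and $V$ with coefficients in $[0,CK^2]$.

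Let $\mathcal L$ generate $j$ independent birth--death chains with birth rate $1$ and death rates $\delta_k^*$. Let $f_1,\dots,f_j$ be distinct flows. Let $\varphi$ be a function of their queue sizes that changes by at most one when one queue changes by one. By Lemma~\ref{lem:rates}, flow $f_i$ starts jobs at rate $A_{f_i}\nu^*_{Q_{f_i}}+O(\Theta)+o(1)$. Lemma~\ref{lem:corrector}, with both loads equal to $w^*$, allows us to replace $A_{f_i}$ by $(a^*)^2$ in the drift of $\varphi$. Therefore
\begin{equation}\label{eq:generator}
\big|\D\varphi+\I[\mathcal L\varphi]\big|\le C\sum_{i=1}^j\I[R_{f_i}]+o(1).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}\label{subsec:proof}

\emph{Drift of one queue.} By \eqref{eq:balance}, there are constants $k_0$ and $\varrho>0$ such that $\delta^*_k\ge1+2\varrho$ for $k\ge k_0$. Take $\varphi(k)=((k-k_0)_+^2+T)^{1/2}$. Then $0\le\varphi'\le1$, $|\varphi(k)-k|\le C\sqrt T$, and
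\[
\mathcal L\varphi\le-2\varrho\,\varphi'+CT^{-1/2}.
\]
By the Poisson bound on $J_f$, there is $k_1=k_1(T)$ such that $Q_f(0)\ge k_1$ implies $\E\varphi'(Q_f(t))\ge1/2$ for all $t\le T$. Let $C_2$ be the constant in \eqref{eq:generator}, and put $\Omega_f=Q_f+C_2U_f$. Combining \eqref{eq:generator} with \eqref{eq:Rf} shows that, for large $N$, every flow and every initial state satisfy
\begin{equation}\label{eq:Omega}
\E[\Omega_f(T)-\Omega_f(0)]\le-\varrho T\,\one{Q_f(0)\ge k_1}+C\omega T .
\end{equation}

\emph{The moment bound.} Let $M_2=\avg_fQ_f^2$. We have $\Omega_f\ge Q_f$, and Jensen's inequality gives $\avg_f\Omega_f^2\le CK^4M_2$. The increment $|\Omega_f(T)-\Omega_f(0)|$ is at most a deterministic nonnegative combination of the variables $J_{f'}$ with total weight at most $CK^2$. Its third moment is therefore bounded by a constant that depends on $K$ and $T$, but not on $N$ or the state. We write $C'$ for such constants.

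Let $\mathcal H=\avg_f\Omega_f^3$. Expanding the cube and using \eqref{eq:Omega} gives, with $M_2$ evaluated at time zero,
\[
\E[\mathcal H(T)-\mathcal H(0)]\le-3\varrho T(M_2-k_1^2)+CK^4\omega\,TM_2+C'\big(1+\sqrt{M_2}\big).
\]
Here $K^4\omega=K^5\pi_K+K^6T^{-1/2}$, the sequence $\pi_K$ decays geometrically, and $C$ depends on neither $K$ nor $T$. We may thus choose first $K$ and then $T$ so that $CK^4\omega\le\varrho$. For all large $N$ and all initial states, it follows that
\begin{equation}\label{eq:foster}
\E[\mathcal H(T)-\mathcal H(0)]\le-\varrho TM_2+C' .
\end{equation}

For each $N$, the sublevel sets of $M_2$ are finite. The empty state is reachable from every state, since any other state has a transition that lowers $2\sum_fQ_f+mY$. We apply Foster's criterion and its moment bound \cite[Theorems 11.3.4 and 14.3.7]{MT} to the chain observed at multiples of $T$. By \eqref{eq:foster}, this chain has a unique stationary distribution, and $\E M_2\le C'/(\varrho T)$ under it. By uniqueness, the distribution is also stationary in continuous time.

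\emph{Proof of (i) and (ii).} Start the chain in stationarity, and let $K$ and $T$ be arbitrary again. Our estimates are uniform in the initial state, so they remain valid. The functions $U_f$ are integrable, so $\D U_f=0$. Then \eqref{eq:Rf} gives
\begin{equation}\label{eq:small}
\limsup_{N\to\infty}\,\max_f\,T^{-1}\I[R_f]\le C\omega ,
\end{equation}
and $\omega$ can be made arbitrarily small. Since $\E\sup_k|X_k-\pi_k|\le T^{-1}\I[R_f]$, this expectation tends to zero. The bound $\E X_k\le\E M_2/k^2$ and dominated convergence give (i). In particular, $\E q\to\sum_{k\ge1}\pi_k$. Little's law states that $\lambda(\tau_N-1/\mu)=\E q$, which gives (ii).

\emph{Proof of (iii).} By \eqref{eq:generator} and \eqref{eq:small}, $\E\mathcal L\varphi\to0$ for every fixed $\varphi$ with bounded increments. First take $j=1$ and $\varphi=\one{Q_f\ge k}$. Then $\PP(Q_f=k-1)-\delta^*_k\,\PP(Q_f=k)\to0$. By \eqref{eq:balance}, every subsequential pointwise limit of the law of $Q_f$ has the form $\alpha(\pi_k-\pi_{k+1})_{k\ge0}$ with $\alpha\in[0,1]$. Taking $\varphi=Q_f$ gives $\E\delta^*_{Q_f}\to1$, that is, $\alpha+(1-\alpha)d\sigma^*=1$. Hence $\alpha=1$.

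The joint laws of $j$ queues are therefore tight. Each limit satisfies $\E\mathcal L\varphi=0$ for all finitely supported $\varphi$. It is thus the stationary law of the irreducible chain generated by $\mathcal L$, which is the stated product law.

\emph{Proof of (iv).} Every node belongs to a flow, so \eqref{eq:small} controls $T^{-1}\I[|W_u-w^*|]$ for all $u$. Apply Lemma~\ref{lem:corrector} with $h=1$, with both loads equal to $w^*$, and with $F$ the indicator of a point. \hfill$\blacksquare$

\begin{remark}\label{rem:unlimited}
Statements (i)--(iii) also hold along the same sequence of systems when each node has $m$ qubits. Every flow is then ready at every sampling, so we may set $A_u=a_u=a^*=s=1$, $Z=X$ and $\Xi=0$. Steps 2 and 4 of Proposition~\ref{prop:global} give \eqref{eq:Rf} with $R_f=\Theta$, the estimate \eqref{eq:generator} is immediate, and the argument above is unchanged. Hence, under (A1)--(A3), the ratio of the average response times with $c$ qubits and with $m$ qubits per node tends to one.
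\end{remark}

\section{Numerical Illustration}\label{sec:numerical}
The baseline example of \cite{YVV} has $N=21$, $m=10$, $\gamma=\mu$ and $\ee=0.9$. We evaluate our limit formulas at the same proportions, $\beta=20/21$, with one qubit per node. The values below are limits and do not come from a simulation of the finite system.

For $c=1$ we have $\Phi(w)=1/(1+w)$, so $a^*=1-b=1/7$. A flow is therefore blocked with limiting probability $48/49$. Its mean queue size nevertheless converges to $\sum_{k\ge1}\pi_k$, which equals $9$ for $d=1$ and about $1.42$ for $d=2$. These are also the values without any blocking, so the whole gain from the second choice is retained. A flow is eligible for only a fraction $1/49$ of the time, but while eligible it competes with $49$ times fewer flows. Theorem~\ref{thm:main} shows that the two effects cancel in the limit, although eligibility is generated by the queues themselves.

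\section{Conclusion}\label{sec:conclusion}
We determined the limiting stationary distribution and average response time of $\slq(d)$ for an EGS whose nodes have a fixed number of communication qubits and whose servers sample among ready flows. Under (A1)--(A3), both coincide with the mean-field predictions for nodes with $m$ qubits. In such a network, any fixed number of qubits above $\lim2m/N$ is enough, and further qubits do not improve the leading term of the delay.

Our proof gives no rate of convergence. It does not cover the boundary $2m\sim cN$, back-off slower than service, or a switch that must sample without knowing which nodes are free. Sparse flow graphs and unequal nodes are also open. In those networks the nodes no longer respond alike to a common environment, so Proposition~\ref{prop:sync} would need a replacement.

\end{document}
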